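\documentclass[10pt,twocolumn,twoside]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\tr}{tr}
\newcommand{\T}{\mathcal{T}}

\begin{document}
\title{A Short Proof of the Finite Horizon Threshold Theorem for Remote State Estimation with an Eavesdropper of Known Error Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the threshold theorem of Leong, Quevedo, Dolz and Dey on remote state estimation with an eavesdropper. In their model, a sensor sends steady state Kalman estimates over an i.i.d.\ packet dropping link, and packets are overheard at random. A scheduler that knows the error covariances of both receivers minimizes a weighted difference of their expected traces over a finite horizon. The theorem says that the optimal decision is a threshold rule, possibly constant, in each covariance. We obtain both thresholds from one elementary induction, which pairs supermodularity of the cost-to-go with a ratio bound on its differences. The original preprint uses two inductions, and we show by example that the hypothesis of the first is false. The new proof allows any increasing functions in place of the traces, so the finite horizon threshold theorem for an information cost follows without a further induction.
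\end{abstract}

\section{Introduction}
A packet sent over a wireless link may reach listeners for whom it was not meant. A sensor that cannot afford strong encryption can still protect its data by choosing when to stay silent. Silence also degrades the legitimate estimate, so the choice of transmission times is a stochastic control problem.

Withholding packets at random was studied in \cite{Tsiamis}. Scheduling with feedback was treated by Leong, Quevedo, Dolz and Dey \cite{LQDD}, see also \cite{LQDD_IFAC,LQDD_TAC}.\footnote{Theorem numbers and comments on proofs refer to the preprint \cite{LQDD}. We have not examined the proofs printed in \cite{LQDD_IFAC,LQDD_TAC}.} Their main structural result \cite[Theorem III.3]{LQDD} concerns a finite horizon, with both error covariances known to the scheduler. It states that one should transmit when the legitimate covariance is large enough, and stay silent when the eavesdropper's covariance is large enough. The first part is argued by an induction that expands four Bellman equations simultaneously. The second is referred to another induction, whose details are omitted. The same method is applied to a more general encryption model in \cite{Huang}, and the choice of a threshold for stable systems is studied in \cite{Lu}.

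In the control of queues, switching curves are commonly derived by finding a class of functions that the Bellman operator preserves \cite{Hajek,Koole}; see \cite{SmithMcCardle} for a general account. Such classes often involve submodularity or supermodularity \cite{Topkis}. A comparison of value function increments has also recently been used for a different model with two ages \cite{Soleymani}.

In this paper we apply that classical method to the problem of \cite{LQDD}. Our class is defined by three conditions. The first is monotonicity, which also appears in \cite[Theorem 2]{Huang}. The third is a special case of the inequality proposed in \cite{LQDD} for the second threshold. The new step is to combine them with supermodularity. Each threshold property then supplies what is needed to continue the induction for the other.

\emph{Summary of contributions}: For the finite horizon problem with known eavesdropper covariance, we obtain the following.
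\begin{itemize}
\item Both parts of \cite[Theorem III.3]{LQDD} are proved under the original assumptions, from one lemma whose proof has three displayed formulas (Theorem \ref{main_thm}). The traces may be replaced by arbitrary, time-varying increasing functions.
\item The induction hypothesis used for the first part in \cite{LQDD} is shown to fail for a scalar system (Example \ref{counterexample}). The new proof therefore also closes a gap.
\item The threshold theorem for the information cost \cite[Theorem V.1]{LQDD} is deduced by regrouping a sum (Theorem \ref{info_thm}).
\end{itemize}
We also note that the constant in our ratio bound gives a brief, self-contained version of the infinite horizon secrecy argument of \cite{LQDD}, for unstable systems with a sufficiently reliable link.

The model is recalled in Section \ref{model_sec}. Section \ref{known_sec} contains the proof, the example and the infinite horizon argument. The information cost is handled in Section \ref{info_sec}, and Section \ref{conclusion_sec} concludes.

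\section{System Model}
\label{model_sec}
We use the model of \cite{LQDD}. The process and its measurements are
\[
x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,
\]
where $(A,C)$ is detectable, and $\{w_k\}$, $\{v_k\}$ are independent zero mean white Gaussian noises with covariances $Q>0$ and $R>0$. Symmetric matrices are compared in the positive semi-definite order, and the words \emph{increasing} and \emph{decreasing} are meant in the weak sense. Put
\[
f(X)\triangleq AXA^T+Q.
\]
The sensor runs a Kalman filter in steady state, whose error covariance $\bar P$ satisfies $\bar P=(f(\bar P)^{-1}+C^TR^{-1}C)^{-1}$ \cite{AndersonMoore}. In particular, $0<\bar P\le f(\bar P)$. Since $f$ is increasing, the set
\[
\mathcal S\triangleq\{\bar P,f(\bar P),f^2(\bar P),\dots\}
\]
is totally ordered, has least element $\bar P$, and is mapped into itself by $f$.

At time $k$ the sensor either sends its estimate ($\nu_k=1$) or stays silent ($\nu_k=0$). A sent packet reaches the remote estimator if $\gamma_k=1$, and the eavesdropper if $\gamma_{e,k}=1$. Here $\{\gamma_k\}$ and $\{\gamma_{e,k}\}$ are independent i.i.d.\ Bernoulli sequences with means $\lambda,\lambda_e\in(0,1)$. The two error covariances start from $P_{0|0}=P_{e,0|0}=\bar P$ and obey
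\begin{align*}
P_{k|k}&=\begin{cases}\bar P,&\nu_k\gamma_k=1\\ f(P_{k-1|k-1}),&\text{otherwise,}\end{cases}\\
P_{e,k|k}&=\begin{cases}\bar P,&\nu_k\gamma_{e,k}=1\\ f(P_{e,k-1|k-1}),&\text{otherwise.}\end{cases}
\end{align*}
We write
\[
p_{ij}\triangleq\mathbb P(\gamma_k=i,\ \gamma_{e,k}=j),\qquad \rho\triangleq\frac{p_{10}}{1-p_{00}}\in(0,1).
\]
If the sensor transmits repeatedly until the remote estimator receives a packet, then $\rho=\sum_{j\ge0}p_{00}^jp_{10}$ is the probability that none of these transmissions is overheard.

\section{Eavesdropper Error Covariance Known at Remote Estimator}
\label{known_sec}
We first write the dynamic program in a compact form, and then prove the threshold theorem. The last subsection turns to the infinite horizon.

\subsection{Optimal Transmission Scheduling}
The decision $\nu_k$ may depend on $P_{k-1|k-1}$ and $P_{e,k-1|k-1}$. Given a horizon $K$ and increasing functions $a_k,b_k:\mathcal S\to\mathbb R$, consider
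\begin{equation}
\label{problem}
\min_{\{\nu_k\}}\sum_{k=1}^K\mathbb E\big[a_k(P_{k|k})-b_k(P_{e,k|k})\big].
\end{equation}
The problem in \cite[Theorem III.3]{LQDD} is the case $a_k=\beta\tr$ and $b_k=(1-\beta)\tr$, with $\beta\in(0,1)$.

In each time step, $f$ is applied to both covariances, after which a transmission may reset either of them to $\bar P$. For $W:\mathcal S\times\mathcal S\to\mathbb R$, the average over these resets is
\begin{align*}
\T W(P,P_e)\triangleq{}&p_{11}W(\bar P,\bar P)+p_{10}W(\bar P,P_e)\\
&+p_{01}W(P,\bar P)+p_{00}W(P,P_e).
\end{align*}
The dynamic programming recursion \cite{Bertsekas} for (\ref{problem}) is thus $J_{K+1}=0$ and, for $k=K,\dots,1$,
\begin{equation}
\label{dp}
\begin{split}
W_k(P,P_e)&=a_k(P)-b_k(P_e)+J_{k+1}(P,P_e),\\
U_k&=\min\{W_k,\T W_k\},\\
J_k(P,P_e)&=U_k(f(P),f(P_e)).
\end{split}
\end{equation}
Breaking ties in favour of silence, the optimal decision is
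\begin{equation}
\label{decision}
\nu_k^*(P,P_e)=1\iff (W_k-\T W_k)(f(P),f(P_e))>0.
\end{equation}

\subsection{Structural Properties of Optimal Transmission Schedules}
The induction will keep $W_k$ in the following class.

\begin{definition}
A function $W:\mathcal S\times\mathcal S\to\mathbb R$ is \emph{regular} if

\smallskip
\noindent\textnormal{(R1)} $W(P,P_e)$ is increasing in $P$,

\smallskip
\noindent and if, for every pair $P_e\le P_e'$, the \emph{drop} $d(P)\triangleq W(P,P_e)-W(P,P_e')$ satisfies

\smallskip
\noindent\textnormal{(R2)} $d(P)$ is decreasing in $P$,

\noindent\textnormal{(R3)} $d(P)\ge\rho\,d(\bar P)$ for all $P\in\mathcal S$.
\end{definition}

Condition (R2) is supermodularity. For a cost-to-go function, the drop is the value of having a less informed eavesdropper. Conditions (R2) and (R3) say that this value falls as the legitimate covariance grows, but never below the fraction $\rho$ of its value at $\bar P$.

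\begin{lemma}
\label{main_lemma}
Let $W$ be regular. Then

\noindent(a) $\phi\triangleq W-\T W$ is increasing in $P$ and decreasing in $P_e$;

\noindent(b) $U\triangleq\min\{W,\T W\}$ is regular.
\end{lemma}

\begin{proof}
(a) Fix $P\le P'$ and let $g(P_e)\triangleq W(P',P_e)-W(P,P_e)$. By (R1) and (R2), $0\le g(\bar P)\le g(P_e)$. Therefore
\begin{equation}
\label{increment}
\T W(P',P_e)-\T W(P,P_e)=p_{01}g(\bar P)+p_{00}g(P_e)
\end{equation}
lies between $0$ and $g(P_e)$. So both $\T W$ and $\phi$ are increasing in $P$.

Now fix $P_e\le P_e'$, and let $d$ and $d_1$ be the corresponding drops of $W$ and $\T W$. Then
\begin{equation}
\label{drop_T}
\begin{split}
d_1(P)&=p_{10}\,d(\bar P)+p_{00}\,d(P)\\
&=(1-p_{00})\,\rho\,d(\bar P)+p_{00}\,d(P).
\end{split}
\end{equation}
This is a convex combination of the two sides of (R3), so $\rho\,d(\bar P)\le d_1(P)\le d(P)$. The drop $d-d_1$ of $\phi$ is thus nonnegative, that is, $\phi$ is decreasing in $P_e$.

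(b) Since $W$ and $\T W$ satisfy (R1), so does $U$. Write $U=W-\phi^+$, where $s^+\triangleq\max\{s,0\}$. For $\delta\ge0$ one has $s^+-(s-\delta)^+=\min\{s^+,\delta\}$. Take $s=\phi(P,P_e)$ and $\delta=d(P)-d_1(P)$, so that $s-\delta=\phi(P,P_e')$. The drop of $U$ is then $d(P)-\min\{s^+,\delta\}$, which equals
\begin{equation}
\label{drop_U}
d_U(P)=\max\big\{d(P)-\phi^+(P,P_e),\ d_1(P)\big\}.
\end{equation}
Both entries of the maximum are decreasing in $P$, by (R2), part (a) and (\ref{drop_T}). This proves (R2) for $U$. Finally, (\ref{drop_U}) gives $d_1\le d_U\le d$. Hence $d_U(P)\ge\rho\,d(\bar P)\ge\rho\,d_U(\bar P)$, which is (R3).
\end{proof}

We can now prove the threshold theorem. The threshold values $\pm\infty$ stand for the two constant rules.

\begin{theorem}
\label{main_thm}
Let $a_k,b_k$ be increasing. For each $k=1,\dots,K$, the optimal decision $\nu_k^*$ in problem (\ref{problem}) has the following properties.

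\noindent(i) For each $P_{e,k-1|k-1}\in\mathcal S$ there is a $P_k^*\in\mathcal S\cup\{\pm\infty\}$ such that
\[
\nu_k^*(P_{k-1|k-1},P_{e,k-1|k-1})=0\iff P_{k-1|k-1}\le P_k^*.
\]
(ii) For each $P_{k-1|k-1}\in\mathcal S$ there is a $P_{e,k}^*\in\mathcal S\cup\{\pm\infty\}$ such that
\[
\nu_k^*(P_{k-1|k-1},P_{e,k-1|k-1})=0\iff P_{e,k-1|k-1}\ge P_{e,k}^*.
\]
\end{theorem}

\begin{proof}
The function $J_{K+1}=0$ is regular. Suppose that $J_{k+1}$ is regular. The stage cost $a_k(P)-b_k(P_e)$ is regular, because it increases in $P$ and its drops are nonnegative constants. Sums of regular functions are regular, so $W_k$ is regular, and by Lemma \ref{main_lemma}(b) so is $U_k$.

Since $f$ is increasing, $J_k$ satisfies (R1), and each of its drops has the form $d(f(P))$ with $d$ a drop of $U_k$. This is decreasing in $P$, and $d(f(P))\ge\rho\,d(\bar P)\ge\rho\,d(f(\bar P))$. Thus $J_k$ is regular, which completes the induction.

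Every $W_k$ is therefore regular. By Lemma \ref{main_lemma}(a) and (\ref{decision}), $\nu_k^*$ is increasing in $P$ and decreasing in $P_e$. A monotone $\{0,1\}$-valued function on $\mathcal S$ is a threshold rule, so (i) and (ii) follow.
\end{proof}

\begin{remark}
The thresholds in \cite{LQDD} are written as elements of $\mathcal S$, but constant rules must be admitted there too. For instance, take the trace cost with $f(\bar P)\ne\bar P$ and $\beta\lambda>(1-\beta)\lambda_e$. At $k=K$ and $P_e=\bar P$, transmitting is strictly better than silence for every $P\in\mathcal S$.
\end{remark}

\begin{remark}
The proof does not use independence between the two links. Theorem \ref{main_thm} holds whenever the pairs $(\gamma_k,\gamma_{e,k})$ are i.i.d.\ over time with $p_{00}<1$, since then $0\le\rho\le1$.
\end{remark}

The next example shows why the original induction has to be replaced, and cannot just be abbreviated.

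\begin{example}
\label{counterexample}
The proof of part (i) in \cite{LQDD} asserts that
\begin{equation}
\label{old_hypothesis}
(1-p_{00})J_k(f^n(P),P_e)-p_{01}J_k(f^n(P),P_e')
\end{equation}
is increasing in $P$ for all $k$, $n$ and \emph{all} $P_e,P_e'\in\mathcal S$. The hypothesis in \cite[Appendix B]{Huang} specializes to the same assertion. Take the trace cost with $A=C=Q=R=1$, $\lambda=\lambda_e=\frac12$ and $k=K-2$. Then $f(P)=P+1$, and three decisions remain.

Viewed as functions of the channel outcomes, there are finitely many deterministic policies for these three steps. Each has cost
\[
\beta uP-(1-\beta)u_eP_e+\text{constant}.
\]
Here $u$ is the expected number of $j\in\{1,2,3\}$ such that the remote estimator receives nothing in the first $j$ steps, and $u_e$ is the same quantity for the eavesdropper. The least possible $u$ is $\frac12+\frac14+\frac18=\frac78$. Hence, for all large $P$,
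\[
J_k(P+1,\bar P)-J_k(P,\bar P)=\tfrac78\beta.
\]
Fix such a $P$ in $f^n(\mathcal S)$. The greatest possible $u_e$ is $3$. It is attained only by never transmitting, and then $u=3$. Hence, for all large $P_e'$,
\[
J_k(P+1,P_e')-J_k(P,P_e')=3\beta.
\]
With $P_e=\bar P$, the function (\ref{old_hypothesis}) therefore has an increment equal to $(\frac34\cdot\frac78-\frac14\cdot3)\beta=-\frac3{32}\beta<0$.

The step that fails in \cite{LQDD} bounds a signed combination of four minima from below by a minimum over one common decision. Part (i) needs (\ref{old_hypothesis}) only for $P_e'=\bar P$, and that case follows from (R1) and (R2).
\end{example}

\subsection{Infinite Horizon}
The constant $\rho$ also yields \cite[Theorem III.4]{LQDD}. The policy below, and the idea of keeping a single event on which nothing is overheard, are taken from \cite{LQDD}. We only enlarge that event, and replace an appeal to outside results by a direct tail bound.

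\begin{theorem}
Let $A$ have spectral radius $\sigma>1$, and let $\lambda>1-\sigma^{-2}$ and $\lambda_e<1$. Then some policy achieves both $\sup_k\mathbb E[\tr P_{k|k}]<\infty$ and $\frac1K\sum_{k=1}^K\mathbb E[\tr P_{e,k|k}]\to\infty$.
\end{theorem}

\begin{proof}
Choose an integer $t\ge0$ with $\rho\,\sigma^{2(t+1)}>1$. Repeat the following cycle: stay silent for $t$ steps, then transmit until the remote estimator receives a packet.

The last delivery can be $t+j$ steps old only if the last $j$ transmissions were lost. Thus, for every $k$,
\[
\mathbb E[\tr P_{k|k}]\le\sum_{j\ge0}(1-\lambda)^j\tr f^{t+j}(\bar P).
\]
The series converges, because $(1-\lambda)\sigma^2<1$ and $\tr f^n(\bar P)=O(r^n)$ for every $r>\sigma^2$.

The cycles escape the eavesdropper independently, each with probability $\rho$. Only the first $\lfloor K/(t+1)\rfloor$ cycles can contain a transmission by time $K$. With $\mu>0$ the least eigenvalue of $\bar P$, it follows that
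\[
\mathbb E[\tr P_{e,K|K}]\ge\rho^{K/(t+1)}\tr f^K(\bar P)\ge\mu\big(\rho^{1/(t+1)}\sigma^2\big)^K.
\]
This grows exponentially in $K$, so the time average diverges.
\end{proof}

\section{An Alternative Measure of Security}
\label{info_sec}
Let $h(X)\triangleq\frac12\log\det X$. In \cite[Section V]{LQDD}, the information revealed at time $k$ is measured by
\[
I_{e,k}\triangleq h(f(P_{e,k-1|k-1}))-h(P_{e,k|k}).
\]
With both covariances known and $\beta\in(0,1)$, the scheduling problem becomes
\begin{equation}
\label{info_problem}
\min_{\{\nu_k\}}\sum_{k=1}^K\mathbb E\big[\beta\tr P_{k|k}+(1-\beta)I_{e,k}\big].
\end{equation}
It is treated in \cite{LQDD} by a separate induction, but it is in fact an instance of (\ref{problem}).

\begin{theorem}
\label{info_thm}
Statements (i) and (ii) of Theorem \ref{main_thm} hold for problem (\ref{info_problem}).
\end{theorem}

\begin{proof}
Put $b_K=(1-\beta)h$, and $b_l=(1-\beta)(h-h\circ f)$ for $l<K$. Regrouping terms gives
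\begin{align*}
(1-\beta)\sum_{l=k}^KI_{e,l}={}&(1-\beta)h(f(P_{e,k-1|k-1}))\\
&-\sum_{l=k}^Kb_l(P_{e,l|l}).
\end{align*}
The first term on the right is unaffected by $\nu_k,\dots,\nu_K$. So at every time and state, (\ref{info_problem}) has the same optimal decisions as (\ref{problem}) with $a_l=\beta\tr$ and these $b_l$.

It remains to check that the $b_l$ are increasing. This is clear for $b_K$. For $X>0$, the identity $\det(I+MN)=\det(I+NM)$ gives
\[
h(X)-h(f(X))=-h(Q)-h(X^{-1}+A^TQ^{-1}A).
\]
The right side is increasing in $X$, since inversion reverses the order. (This monotonicity is obtained by differentiation in \cite[Lemma V.2]{LQDD}.) Theorem \ref{main_thm} now applies.
\end{proof}

\section{Conclusion}
\label{conclusion_sec}
For finite horizon scheduling with both error covariances known, the two threshold properties of \cite{LQDD} follow from one class of functions that the Bellman recursion preserves. The proof uses only that $\mathcal S$ is totally ordered, that $f$ is increasing, and that a received packet resets the covariance to the least element. It therefore covers the trace cost and the information cost together. The separate structural results of \cite{LQDD} on an unknown eavesdropper covariance, on average cost optimality and on the transmission of measurements are not addressed here. It would be of interest to find invariant classes for those problems as well.

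\end{document}
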